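# The Exact Range of the Weighted Chi-Square Approximation for Label Projection Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Label projection correlation measures the dependence between a random vector and a categorical label. Liu and Shang (2025) derived the limit laws of its estimator when the distribution, the dimension $p$ and the number of categories $K$ are fixed. In this paper, all three may vary with the sample size $n$. Under independence, we prove that the weighted chi-square approximation is valid uniformly over all atomless distributions if and only if $m\to\infty$, $p(1/m-K/n)^2\to0$ and $pK/n^2\to0$, where $m$ is the harmonic mean of the class sizes. For balanced classes, this means $K=o(n)$ and $pK=o(n^2)$. Sufficiency follows from a finite-sample bound that needs no moment or eigenvalue condition and also covers distributions with atoms. The approximating law can be estimated throughout this range. Under dependence, we give a dimension-free Berry-Esseen bound and identify the bias that determines when the usual normal limit holds.

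**Keywords**: Projection correlation, Categorical variable, High dimension, Many categories, Uniform approximation

# 1. Introduction

A dependence measure becomes a test of independence only when its null distribution can be approximated. For distance correlation (Székely et al. 2007), projection correlation (Zhu et al. 2017) and the projection-averaged two-sample statistic (Kim et al. 2020), the classical approximation is a weighted sum of chi-square variables.

Several measures are designed for a numerical variable $X$ and a label $Y$. Cui et al. (2015) introduced the mean variance index for univariate $X$. Cui and Zhong (2019) found its null law, and proved a normal limit for growing $K$ under a condition that forces $K=o(n^{1/3})$. Zhang et al. (2022) obtained normal limits for a related univariate statistic with many slices. For multivariate $X$, Liu et al. (2022) averaged the index over projections, and Wang et al. (2025) studied an index of this type with fixed or increasing $K$. Liu and Shang (2025) gave a normalization that allows atoms, called the label projection correlation. Their Theorem 4 treats a fixed distribution with fixed $p$ and $K$. It gives a normal limit under dependence and a weighted chi-square limit under independence.

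General results on degenerate statistics do not say how far this theorem extends. The sharp Berry-Esseen rates of Liu et al. (2026) have constants that depend on the distribution. The high-dimensional results of Huang et al. (2023) for U-statistics, and of Sang and Dang (2023) for the Gini correlation, involve moment ratios of an unknown kernel. We know of no earlier result for the projection statistic that is uniform over distributions in growing dimension, or that gives a necessary growth condition.

In this paper, we find the necessary and sufficient condition on the dimension and the class sizes for uniform validity of the null approximation. The key step is a set of inequalities that the angular kernel satisfies under every distribution. For example, its $p$ largest eigenvalues always carry at least a fraction $1/\pi$ of its trace. These inequalities replace the usual moment assumptions, and three explicit families of distributions show that the resulting condition cannot be weakened. We also estimate the approximating law, and extend the normal limit under dependence to arbitrary $p$ and to $K=o(n)$.

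Section 2 presents the kernel inequalities and the asymptotic theorems. Section 3 works out the condition for several designs, and Section 4 concludes. All proofs are in the Appendix.

# 2. Label Projection Correlation with Growing $p$ and $K$

### *2.1 Motivation*

Let $X\in\mathbb R^p$ have law $P$, which is not a point mass, and let $p_k=\Pr(Y=k)$. Let $\nu$ be the uniform probability measure on the unit sphere. For $t=(\alpha,z)$, put
$$I_t(x)=I(\alpha^Tx\le\alpha^Tz),\qquad F(t)=EI_t(X),\qquad F_k(t)=E[I_t(X)\mid Y=k].$$
With $\mu=2\pi\,\nu\otimes P$, the label projection covariance, its normalizer and the label projection correlation are
$$\theta=\sum_kp_k\int(F_k-F)^2d\mu,\qquad \Delta=\int F(1-F)\,d\mu,\qquad \rho=LPC(X,Y)=\frac\theta\Delta .\tag{1}$$
The following identity expresses them through angles.

***Lemma 1*** *(Escanciano 2006). For $u,w\in\mathbb R^p$,*
$$2\pi\int I(\alpha^Tu\le0)I(\alpha^Tw\le0)\,d\nu(\alpha)=\pi-\operatorname{ang}(u,w),$$
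*where $\operatorname{ang}(u,w)$ is the angle between $u$ and $w$. It is taken to be $0$ if exactly one vector vanishes, and $-\pi$ if both do.*

Angles are bounded, so no moment condition is needed for a fixed law. In high dimension, however, random triangles can be almost equilateral, and the null variance of the statistic can be very small. Every remainder must then be compared with this variance, and boundedness alone is not enough.

### *2.2 The Angular Kernel*

Define $\xi_x(t)=I_t(x)-F(t)$, an element of $L^2(\mu)$ with $\|\xi_x\|^2\le2\pi$. Let $\Sigma$ be the covariance operator of $\xi_X$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots\ge0$. Writing $X_1,X_2,\dots$ for independent copies of $X$, set
$$h_z(x,y)=2\pi\int\xi_x(\alpha,z)\xi_y(\alpha,z)\,d\nu(\alpha),\qquad h(x,y)=Eh_X(x,y)=\langle\xi_x,\xi_y\rangle,$$
$$\tau^2=\sum_j\lambda_j^2=Eh(X_1,X_2)^2 .$$
By Lemma 1, $-h$ is the doubly centered version of $\bar a(x,y)=E\operatorname{ang}(x-X,y-X)$. In particular, embedding $P$ in a larger Euclidean space does not change $h$.

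***Theorem 1.*** *For every $p$ and every $P$, the following statements hold.*

(1) $\sum_j\lambda_j=\Delta=\frac\pi3\{1-\Pr(X_1=X_2=X_3)\}$.

(2) $\lambda_1+\cdots+\lambda_p\ge\Delta/\pi$. *Consequently,* $\Delta/(\pi\sqrt p)\le\tau\le\Delta$.

(3) $\operatorname{Var}h(X,X)\le2\pi\lambda_1$.

(4) $Eh_{X_3}(X_1,X_2)^2\le16\pi\tau$.

For atomless $P$, we obtain $\Delta=\pi/3$ and $\tau\ge1/(3\sqrt p)$.

### *2.3 Estimation*

Let $\hat\theta$ and $\hat\Delta$ be the quantities in Eq.(1) evaluated at the empirical law of $\{(X_i,Y_i)\}_{i=1}^n$. Put $\hat\rho=\hat\theta/\hat\Delta\in[0,1]$, with $0/0=0$. By Lemma 1, $\hat\rho$ is the estimator $\widehat{LPC}_n(X,Y)$ of Liu and Shang (2025). It is computed from the angles $a_{ijl}=\operatorname{ang}(X_i-X_l,X_j-X_l)$.

Under independence, we condition on the labels. Thus $X_1,\dots,X_n$ are i.i.d. with law $P$, and there are $K\ge2$ observed classes of sizes $n_1,\dots,n_K\ge1$. Define the harmonic mean $m$ and the imbalance $v$ by
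$$\frac1m=\frac1K\sum_{k=1}^K\frac1{n_k},\qquad v=\frac1m-\frac Kn=\frac1K\sum_{k=1}^Kn_k\Big(\frac1{n_k}-\frac Kn\Big)^2,\tag{2}$$
and put
$$d=K-1,\qquad s^2=2d\tau^2,\qquad \omega=\frac{v+\sqrt K/n}{\tau},\qquad \eta=\frac1m+\omega .$$
Let $H=I_n-\mathbf 1\mathbf 1^T/n$. Let $W$ be the rank-$d$ orthogonal projection with entries $w_{ij}=I(Y_i=Y_j)/n_{Y_i}-1/n$, and define
$$B=(b_{ij})=W-\frac d{n-1}H .$$
Throughout, $C$ denotes an absolute constant that may change from line to line.

***Lemma 2.*** *Under independence, whenever $\hat\Delta>0$,*
$$n\hat\rho=\frac{nd}{n-1}+\frac{U+D+R}{\hat\Delta},\tag{3}$$
*where $U=\sum_{i\ne j}b_{ij}h(X_i,X_j)$ and $D=\sum_ib_{ii}\{h(X_i,X_i)-\Delta\}$ are centered and uncorrelated, and*
$$EU^2=2\tau^2\Big\{\frac{d(n-K)}{n-1}-Kv\Big\},\qquad ED^2=Kv\operatorname{Var}h(X,X)\le C\omega s^2,\qquad ER^2\le\frac{C(1+\omega)}{n\tau}s^2 .$$

The diagonal term $D$ vanishes for equal class sizes. This is why balanced designs tolerate a larger dimension.

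### *2.4 Asymptotic Analysis*

Let $\chi^2_j(d)$, $j\ge1$, be independent chi-square variables with $d$ degrees of freedom. The error of the null approximation is
$$\mathcal E(P)=\sup_x\Big|\Pr(n\hat\rho\le x)-\Pr\Big(\frac1\Delta\sum_j\lambda_j\chi_j^2(K-1)\le x\Big)\Big|.$$
The next theorem is the main result.

***Theorem 2.*** *Suppose that $X$ and $Y$ are independent.*

(1) *For every dimension, every $P$ and all class sizes,*
$$\mathcal E(P)\le C\eta^{1/14}\le C\Big\{\frac1m+\frac{\pi\sqrt p}{\Delta}\Big(v+\frac{\sqrt K}n\Big)\Big\}^{1/14}.\tag{4}$$

(2) *Let $n\to\infty$, with $p$, $K$ and the class sizes depending on $n$ in any way. Then*
$$\sup\{\mathcal E(P):P\text{ is atomless on }\mathbb R^p\}\to0$$
*if and only if*
$$m\to\infty,\qquad pv^2\to0,\qquad \frac{pK}{n^2}\to0 .\tag{5}$$

For a fixed law and i.i.d. labels with finitely many values, $\eta\to0$ almost surely. Hence part (1) contains the null limit of Liu and Shang (2025). The corresponding limit for $\hat\theta$ follows by Slutsky's theorem.

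The weights $\lambda_j$ are usually unknown. Following the spectral approach of Gretton et al. (2009), we estimate the approximating law from a kernel matrix. Let $\hat A$ have entries $n^{-1}\sum_la_{ijl}$. Let $\hat\Gamma$ be $-H\hat AH/n$ with its diagonal set to zero, and let $\hat\lambda_1,\dots,\hat\lambda_n$ be its eigenvalues, including the negative ones.

***Theorem 3.*** *Under independence, along any sequence of laws and class sizes with $\eta\to0$, the p-value*
$$\Pr\Big(\sum_{j=1}^n\hat\lambda_j\{\chi_j^2(d)-d\}\ge\hat\Delta(n\hat\rho-d)\ \Big|\ \text{data}\Big)$$
*converges in distribution to the uniform law on $[0,1]$. In particular, under Eq.(5), the size of the resulting test tends to its nominal level uniformly over atomless $P$.*

We now turn to dependence. Here the pairs $(X_i,Y_i)$ are i.i.d., and $Y$ may have countably many values. Let $q_k=1-(1-p_k)^n$, and define
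$$\kappa=\sum_kq_k,\qquad \beta_n=\frac1n\sum_kq_k\int F_k(1-F_k)\,d\mu .$$
Thus $\kappa$ is the expected number of observed classes. Let $\sigma^2=\operatorname{Var}\psi(X,Y)$, where
$$\psi(x,y)=\int\{2(F_y-F)I_t(x)-F_y^2\}\,d\mu+2\pi\int\sum_kp_k(F_k-F)^2(\alpha,x)\,d\nu(\alpha)+\pi\rho P(\{x\})^2 .$$

***Theorem 4.*** *For every dimension and every joint law with $\sigma>0$,*
$$\sup_x\Big|\Pr\Big(\frac{\sqrt n\{\Delta(\hat\rho-\rho)-\beta_n\}}\sigma\le x\Big)-\Phi(x)\Big|\le\frac C{\sigma\Delta^2}\sqrt{\frac\kappa n},\tag{6}$$
*where $\Phi$ is the standard normal distribution function. Hence, along any sequence for which the right side tends to zero, $\sqrt n\Delta(\hat\rho-\rho)/\sigma\xrightarrow{D}N(0,1)$ if and only if $\sqrt n\beta_n/\sigma\to0$.*

For a fixed law with $K$ labels, $\kappa\le K$ and $\beta_n=O(1/n)$, so the normal limit of Liu and Shang (2025) holds with rate $n^{-1/2}$.

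# 3. Examples

***Example 1. One-dimensional variable***

For $p=1$ and continuous $X$, the statistic is distribution-free and $\lambda_j=2/(\pi j^2)$. Since $v$ and $K/n$ are at most $1/m$, the approximation of $n\hat\rho$ by $6\sum_j\chi_j^2(K-1)/(\pi j)^2$ is valid if and only if $m\to\infty$. If also $K\to\infty$, then
$$\frac{n\hat\rho-(K-1)}{\sqrt{4(K-1)/5}}\xrightarrow{D}N(0,1).$$
Cui and Zhong (2019, Theorem 3.4 of the arXiv version) obtain this limit when $\sqrt K/\min_kp_k=o(\sqrt n)$. For classes of comparable size, the range therefore increases from $K=o(n^{1/3})$ to $K=o(n)$.

***Example 2. A bounded number of classes***

If $K$ is bounded, then $v+\sqrt K/n$ has the same order as $1/\min_kn_k$. Eq.(5) becomes $p=o(\min_kn_k^2)$.

***Example 3. Many classes***

For equal class sizes, $v=0$, and Eq.(5) becomes $K=o(n)$ and $pK=o(n^2)$. If half of the classes have size $a$ and the others have size $2a$, then $v=K/(8n)$, and Eq.(5) becomes $pK^2=o(n^2)$. This mild imbalance reduces the admissible dimension by a factor of $K$.

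***Example 4. Many classes under dependence***

For $K\le n$ equally likely labels, $\kappa$ has order $K$ and $\beta_n=\Delta(1-\rho)\kappa/n$. Suppose that $K=o(n)$ and that $\sigma$, $\Delta$ and $1-\rho$ stay bounded away from zero. Then $\hat\rho$ is asymptotically normal around $\rho+(1-\rho)\kappa/n$ in any dimension. The centering can be replaced by $\rho$ if and only if $K=o(\sqrt n)$.

# 4. Conclusion

We have determined exactly which dimensions and class sizes allow a uniform weighted chi-square approximation for label projection correlation. The approximation can be used in this whole range without permutations. Under dependence, the normal approximation is dimension-free once an explicit bias is removed.

Some limitations remain. We do not claim that the exponent $1/14$ in Eq.(4) is optimal. The necessity of Eq.(5) concerns uniform validity, so particular distributions may behave well outside this range. Finally, Theorem 4 is not informative when $\sigma$ is very small, and a uniform theory for local alternatives is left for future work.

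# Appendix

We prove Theorem 1, Lemma 2 and Theorems 2-4, in this order. A kernel is called canonical if its mean in each single argument is zero. Canonical terms indexed by different sets of observations are uncorrelated. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable and $\|\cdot\|_F$ for the Frobenius norm.

***The proof of Theorem 1.***

(1) We have $\sum_j\lambda_j=E\|\xi_X\|^2=\Delta$, and
$$\Delta=2\pi\int\Pr(\alpha^TX_1\le\alpha^TX_3<\alpha^TX_2)\,d\nu .$$
Distinct points have distinct projections for almost every $\alpha$. If the three points are distinct, exactly one of their six permutations satisfies the inequalities. If exactly two coincide, the number is $2$ for one of $\pm\alpha$ and $0$ for the other. If all coincide, it is $0$. Averaging over permutations and signs proves (1).

(2) Let $u(x)=x/\|x\|$, with $u(0)=0$. Let $r(x)=Eu(x-X)$ be the spatial rank (Möttönen and Oja 1995). By antisymmetry, $Er(X)=0$.

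The functions $f_j(\alpha,z)=\sqrt{p/(2\pi)}\,\alpha_j$, $j\le p$, are orthonormal in $L^2(\mu)$. Put $c=\int|\alpha_1|d\nu$. For a standard Gaussian vector $Z$ in $\mathbb R^p$, we have $\sqrt{2/\pi}=cE\|Z\|\le c\sqrt p$. Rotation invariance gives $\int\alpha I(\alpha^Tx\le0)d\nu=-cu(x)/2$, and so
$$\langle\xi_x,f_j\rangle=-c\sqrt{\pi p/2}\;r_j(x).$$
By Ky Fan's maximum principle,
$$\sum_{j\le p}\lambda_j\ge\sum_{j\le p}E\langle\xi_X,f_j\rangle^2\ge E\|r(X)\|^2=E\{u(X_1-X_2)^Tu(X_1-X_3)\}.$$

Sum the last inner product over the three choices of vertex. For distinct points, the sum is that of the cosines of the angles $\gamma_1,\gamma_2,\gamma_3$ of a possibly flat triangle. It equals $1+4\prod_i\sin(\gamma_i/2)\ge1$. The sum is $1$ if exactly two points coincide, and $0$ if all do. By (1), the expectation is therefore at least $\Delta/\pi$. The bounds on $\tau$ follow from the Cauchy-Schwarz inequality and (1).

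(3) Since $I_t^2=I_t$, we have $\xi_x^2=(1-2F)\xi_x+F(1-F)$. Hence $h(x,x)-\Delta=\langle1-2F,\xi_x\rangle$. Its variance is at most $\lambda_1\|1-2F\|^2\le2\pi\lambda_1$.

(4) For unit vectors $\alpha,\alpha'$, let $\phi(a,b)=\operatorname{Cov}\{I(\alpha^TX\le a),I(\alpha'^TX\le b)\}$. Fubini's theorem gives
$$Eh_{X_3}(X_1,X_2)^2=4\pi^2\iint E\phi(\alpha^TX_3,\alpha'^TX_3)^2\,d\nu\,d\nu,\qquad \tau^2=4\pi^2\iint\Psi(\alpha,\alpha')\,d\nu\,d\nu,$$
where $\Psi(\alpha,\alpha')=E\phi(\alpha^TX_3,\alpha'^TX_4)^2$. The two integrands are the Hoeffding and the Blum-Kiefer-Rosenblatt coefficients of the pair of projections.

Fix $(a,b)$ with $M=|\phi(a,b)|>0$, and let $F_\alpha$ be the distribution function of $\alpha^TX$. Then $M\le F_\alpha(a)$. Since $\Pr\{F_\alpha(\alpha^TX)\le y\}\le y$ for $y\ge0$, the set
$$\{a'\le a:F_\alpha(a')>F_\alpha(a)-M/4\}$$
has probability at least $M/4$ under $\alpha^TX$. Replacing $a$ by a point of this set changes $\phi$ by at most $M/4$, whatever the second argument is. The same holds for $b$.

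Thus $|\phi|\ge M/2$ on a set of product measure at least $M^2/16$, and $\Psi\ge M^4/64$. This shows that $\sup\phi^2\le8\sqrt\Psi$. Jensen's inequality now bounds $Eh_{X_3}(X_1,X_2)^2$ by $32\pi^2\cdot\tau/(2\pi)=16\pi\tau$. □

***The proof of Lemma 2.*** The rows of $W$ and $H$ sum to zero, so $I_t(X_i)$ may be replaced by $\xi_{X_i}(t)$ in the between-class and total sums of squares. This gives
$$n\hat\theta=\frac1n\sum_{i,j,l}w_{ij}h_{X_l}(X_i,X_j),\qquad n\hat\Delta=\frac1n\sum_{i,j,l}H_{ij}h_{X_l}(X_i,X_j).$$
Using $WH=W$ and Eq.(2), we find
$$B\mathbf 1=0,\qquad\operatorname{tr}B=0,\qquad\|B\|_F^2=\frac{d(n-K)}{n-1}\le d,\qquad b_{ii}=\frac1{n_{Y_i}}-\frac Kn,\qquad\sum_ib_{ii}^2=Kv .$$
Therefore Eq.(3) holds with
$$R=\frac1n\sum_{i,j,l}b_{ij}\,g(X_i,X_j,X_l),\qquad g(x,y,z)=h_z(x,y)-h(x,y).$$
The kernels $h$ and $g$ are canonical, and $|g|\le4\pi$. The claims on $U$ and $D$ follow, using Theorem 1(3). We split $R$ into four parts.

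(i) *Distinct $i,j,l$.* By orthogonality and Theorem 1(4), this part has second moment at most $Cd\tau/n$.

(ii) *$i=j\ne l$.* The kernel $g(x,x,z)$ is the sum of a bounded canonical kernel and the centered function $g_1(z)=Eg(X,X,z)$. The canonical part has second moment at most $CKv/n$. Since $\operatorname{tr}B=0$, the other part equals $-n^{-1}\sum_lb_{ll}g_1(X_l)$, with second moment at most $CKv/n^2$.

(iii) *$i\ne j$ and $l\in\{i,j\}$.* The kernel $g(x,y,x)$ is the sum of a bounded canonical kernel and the centered function $g_2(y)=Eg(X,y,X)$. The canonical part has second moment at most $Cd/n^2$. Since $B\mathbf 1=0$, the other part equals $-2n^{-1}\sum_jb_{jj}g_2(X_j)$, with second moment at most $CKv/n^2$.

(iv) *$i=j=l$.* This part is centered because $\operatorname{tr}B=0$. Its variance is at most $CKv/n^2$.

Hence $ER^2\le C(d\tau/n+Kv/n+d/n^2)$. The stated bound follows from $K\le2d$ and $v+1/n\le\omega\tau$. □

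***The proof of Theorem 2.*** Put
$$A=\frac{\Delta(n\hat\rho-d)}s,\qquad Q=\frac1s\sum_j\lambda_j\{\chi_j^2(d)-d\}.$$
Then $\mathcal E(P)$ is the Kolmogorov distance between $A$ and $Q$. Also $EQ=0$, $EQ^2=1$ and $EQ^4\le15$. We need the following inequality.

***Lemma 3*** *(Carbery and Wright 2001). If $q$ is a nonzero polynomial of degree at most two in independent standard normal variables, then $\Pr(|q|\le\varepsilon\|q\|_2)\le C\sqrt\varepsilon$ for all $\varepsilon>0$.*

Applying it to the partial sums of $Q-x$ and passing to the limit, we obtain
$$\sup_x\Pr(|Q-x|\le\varepsilon)\le C\sqrt\varepsilon .\tag{7}$$

(1) **The error bound.** We may assume $\eta\le1$. We use Lindeberg replacement together with Eq.(7), as in Mossel et al. (2010) and Huang et al. (2023).

*Step 1: reduction to $U$.* Theorem 1(1), applied to the empirical law, gives
$$\hat\Delta=\frac\pi{3n^3}\sum_{i,j,l}I(X_i,X_j,X_l\text{ are not all equal}).\tag{8}$$
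Each indicator has mean at most $3\Delta/\pi$, with equality for distinct indices. At most $9n^5$ pairs of triples share an index. Therefore
$$E(\hat\Delta/\Delta-1)^2\le\frac C{n\Delta}\le\frac C{n\tau}\le C\eta,\tag{9}$$
and $\Pr(\hat\Delta<\Delta/2)\le C\eta$. On the complementary event, Eq.(3) gives
$$A-\frac Us=\frac{d\Delta}{(n-1)s}+\frac{D+R}s+\frac{U+D+R}s\cdot\frac{\Delta-\hat\Delta}{\hat\Delta}.\tag{10}$$
The first term is at most $C\sqrt K/(n\tau)\le C\eta$. Lemma 2, Eq.(9) and the Cauchy-Schwarz inequality then give
$$E\{|A-U/s|\,I(\hat\Delta\ge\Delta/2)\}\le C\sqrt\eta .\tag{11}$$

*Step 2: the Gaussian form.* Let $G_1,\dots,G_n$ be independent centered Gaussian elements with covariance $\Sigma$, independent of the data. Put $U_G=\sum_{i\ne j}b_{ij}\langle G_i,G_j\rangle$. Since $W$ is a projection of rank $d$, we may take $sQ=\sum_{i,j}w_{ij}\langle G_i,G_j\rangle-d\Delta$. Then
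$$E(sQ-U_G)^2=2\tau^2\Big\{\sum_iw_{ii}^2+\frac{d^2}{n(n-1)}\Big\}\le\frac{Cs^2}m,\tag{12}$$
where we used $\sum_iw_{ii}^2\le K/m$ and $K/n\le1/m$.

*Step 3: replacement.* Let $\zeta,\zeta'$ be independent, each distributed as $\xi_X$ or as $G_1$. We claim that
$$E\langle\zeta,\zeta'\rangle^2=E\langle\Sigma\zeta,\zeta\rangle=\tau^2,\qquad E\langle\Sigma\zeta,\zeta\rangle^2\le C\tau^3,\qquad E\langle\zeta,\zeta'\rangle^4\le C\tau^2 .\tag{13}$$
The first statement is immediate. The second follows from $\langle\Sigma\xi_x,\xi_x\rangle\le2\pi\tau$, from $E\langle\Sigma G_1,G_1\rangle^2\le3\tau^4$, and from $\tau\le\pi/3$. For the third, use $|h|\le2\pi$ if neither element is Gaussian. If $\zeta'$ is Gaussian, the fourth moment equals $3E\langle\Sigma\zeta,\zeta\rangle^2$.

Replace $\xi_{X_i}$ by $G_i$ in $U$, one index at a time. At stage $i$, the form depends on its $i$th argument $\zeta$ only through
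$$L_i=2\sum_{j\ne i}b_{ij}\langle\zeta_j,\zeta\rangle,$$
where each $\zeta_j$ is $\xi_{X_j}$ or $G_j$. For $j\ne i$,
$$b_{ij}=\frac{I(Y_i=Y_j)}{n_{Y_i}}-b_0,\qquad b_0=\frac{n-K}{n(n-1)}\in[0,1/n].\tag{14}$$
If $Y_i=k$, it follows that $|b_{ij}|\le1/n_k$ and $\sum_{j\ne i}b_{ij}^2\le2/n_k$. Given $\zeta$, the summands of $L_i$ are independent and centered. So Eq.(13) yields
$$EL_i^2\le\frac{C\tau^2}{n_k},\qquad EL_i^4\le C\Big(\frac{\tau^3}{n_k^2}+\frac{\tau^2}{n_k^3}\Big).\tag{15}$$
By the Cauchy-Schwarz inequality,
$$E|L_i|^3\le\frac{C\tau^3}{n_k}\{(n_k\tau)^{-1/2}+(n_k\tau)^{-1}\}.$$
Now sum over $i$, apply Jensen's inequality over the classes, and use $1/(m\tau)=(v+K/n)/\tau\le\sqrt K\omega$. This gives
$$\frac1{s^3}\sum_iE|L_i|^3\le\frac C{\sqrt K}\Big(\frac1{\sqrt{m\tau}}+\frac1{m\tau}\Big)\le C\sqrt\eta .$$
Given $(\zeta_j)_{j\ne i}$, the first two moments of $L_i$ are the same for both choices of $\zeta$. Taylor's theorem therefore gives, for smooth $f$,
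$$|Ef(U/s)-Ef(U_G/s)|\le C\|f'''\|_\infty\sqrt\eta .\tag{16}$$

*Step 4: smoothing.* For $\varepsilon\le1$, approximate the indicator of a half-line from above and below by functions $f$ with values in $[0,1]$ that differ from it only on an interval of length $\varepsilon$. They can be chosen with $\|f'\|_\infty\le C/\varepsilon$ and $\|f'''\|_\infty\le C/\varepsilon^3$. Eqs.(7), (11), (12) and (16) give
$$\mathcal E(P)\le C(\sqrt\varepsilon+\sqrt\eta/\varepsilon^3).$$
Take $\varepsilon=\eta^{1/7}$. The second inequality in Eq.(4) follows from Theorem 1(2).

(2) **The exact range.** Sufficiency follows from (1) with $\Delta=\pi/3$. Suppose that Eq.(5) fails. After passing to a subsequence, one of the following cases holds for some constant $c\in(0,1]$:

- (I) $m$ is bounded;
- (II) $m\to\infty$, $nv/\sqrt K$ is bounded, and $p\ge cn^2/K$;
- (III) $m\to\infty$, $nv/\sqrt K\to\infty$, and $p\ge c/v^2$.

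In each case we construct atomless laws and derive a contradiction from $\mathcal E(P)\to0$. Implicit constants may now depend on the subsequence. For atomless $P$, Eq.(8) gives $\hat\Delta=(1-n^{-2})\Delta$ almost surely. Since $EQ^2=1$ and $EQ^4\le15$, the assumption $\mathcal E(P)\to0$ implies that, along a further subsequence,
$$A\xrightarrow{D}Z_0\quad\text{with}\quad EZ_0^2=1 .\tag{17}$$

*Case (I).* Let $P$ be uniform on a segment, identified with $[0,1]$. Then
$$\tau^2=4\pi^2\int_0^1\!\!\int_0^1\{\min(z,z')-zz'\}^2dz\,dz'=\frac{4\pi^2}{90},\qquad h(x,x)=2\pi\Big\{\frac13-x(1-x)\Big\}.$$
Hence $\operatorname{Var}h(X,X)=4\pi^2/180=\tau^2/2$. Here $\omega$ is bounded, so Lemma 2 and Eq.(10) give $A=(U+D)/s+o_p(1)$. Moreover,
$$\frac{E(U+D)^2}{s^2}=\frac{n-K}{n-1}-\frac{3Kv}{4d}\le1-\frac3{4m}+\frac1{n-1}.$$
As $m$ is bounded, Fatou's lemma contradicts Eq.(17).

*A family for the other two cases.* Let $N\le\min(p,n^2)$ with $N\to\infty$, and let $\delta\ge0$ tend to zero. In $\mathbb R^N\subset\mathbb R^p$, take
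$$X=(1+\delta S)e_J+n^{-3}V .$$
Here $e_1,\dots,e_N$ are the coordinate vectors, $J$ is uniform on $\{1,\dots,N\}$, $S$ is a uniform sign, and $V$ is uniform on the unit ball of $\mathbb R^N$. These three variables are independent.

For three points on different positive axes with lengths $r_1,r_2,r_3$, the angle at the third has cosine $r_3^2/\sqrt{(r_1^2+r_3^2)(r_2^2+r_3^2)}$. A Taylor expansion shows that, for distinct $J_1,J_2,J_3$,
$$a_{123}=\frac\pi3+\frac{\delta(S_1+S_2-2S_3)}{2\sqrt3}+O(\delta^2+n^{-3}).\tag{18}$$
Thus, whenever $J_1\ne J_2$,
$$\bar a(X_1,X_2)=\frac\pi3+\frac{\delta(S_1+S_2)}{2\sqrt3}+O(\delta^2+N^{-1}).$$
Double centering is an orthogonal projection in $L^2(P\otimes P)$ that removes additive functions, and $\Pr(J_1=J_2)=1/N$. Together with Theorem 1(2) in $\mathbb R^N$, this gives
$$\frac1{3\sqrt N}\le\tau\le C(\delta^2+N^{-1/2}).\tag{19}$$
Since $h(x,x)=2E\bar a(x,X)-\pi/3$, we also have
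$$h(X,X)-\Delta=\delta S/\sqrt3+O(\delta^2+N^{-1}).\tag{20}$$

*Case (II).* Take $\delta=0$ and $N=\lfloor cn^2/K\rfloor$. Then $\tau\asymp\sqrt K/n$, $s^2\asymp K/N$, and $\omega$ is bounded. We show that $A$ lies in a deterministic interval of length $o(1)$ with probability bounded away from zero. By Eq.(7), this contradicts $\mathcal E(P)\to0$. We may assume that $K$ is bounded or that $K\to\infty$.

If $K$ is bounded, all $J_i$ are distinct with probability at least $\exp(-n^2/N)$ for large $n$, and this is bounded away from zero. On that event, Eq.(18) places $n\hat\rho$ within $O(n^{-2})$ of a constant, because the angles with repeated indices are nonrandom. Since $s\asymp1/n$, the claim follows.

Now let $K\to\infty$. Then $n\tau\to\infty$, so $R=o_p(s)$. By Eq.(20), $ED^2=O(K/N^2)=o(s^2)$. When $J_1=J_2$, we have $\bar a(X_1,X_2)=O(1/N)$. Consequently,
$$h(X_1,X_2)=h_0(J_1,J_2)+O(1/N),\qquad h_0(j,j')=\frac\pi3\Big\{I(j=j')-\frac1N\Big\}.$$
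Both kernels are canonical. Replacing $h$ by $h_0$ in $U$, and then removing $b_0$ from Eq.(14), causes a mean square error $O(K/N^2+1/N)=o(s^2)$. Hence $A$ equals a deterministic term plus
$$\frac1s\sum_k\frac1{n_k}\sum_{\substack{i\ne j\\Y_i=Y_j=k}}h_0(J_i,J_j)+o_p(1).$$
The sum is constant on the event that the $J_i$ are distinct within each class.

By Eq.(2), the classes with $n_k>2n/K$ have total size at most $4n^2v/K=O(n/\sqrt K)$. It follows that $\sum_kn_k^2=O(n^2/K)=O(N)$. For large $n$, the event therefore has probability
$$\prod_k\prod_{i<n_k}\Big(1-\frac iN\Big)\ge\exp\Big(-\sum_k\frac{n_k^2}N\Big),$$
which is bounded away from zero. This proves the claim.

*Case (III).* Here $v\le1/m\to0$. Take $\delta=\sqrt v$ and $N=\lfloor c/v^2\rfloor$. By Eq.(19), $\tau\asymp v$. Thus $\omega$ is bounded and $\sqrt K/(n\tau)\to0$, so that $A=(U+D)/s+o_p(1)$.

By Eq.(20), $\operatorname{Var}h(X,X)\asymp v$ and $|h(X,X)-\Delta|=O(\sqrt v)$. Hence $ED^2\asymp Kv^2\asymp s^2$ and $ED^4=O(s^4)$. Since $m\to\infty$, Lemma 2 gives $EU^2/s^2\to1$. Therefore
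$$\liminf E(U+D)^2/s^2>1 .\tag{21}$$

It remains to bound $EU^4$. In its expansion, a term vanishes if some index occurs only once. The remaining terms on four indices are pairs of disjoint double edges and four-cycles. Their total is $O(s^4)$: a four-cycle has kernel expectation $\sum_j\lambda_j^4\le\tau^4$, and $\sum|b_{ij}b_{jl}b_{lr}b_{ri}|\le\|B\|_F^4$.

The remaining terms on at most three indices are quadruple edges, adjacent double edges, and triangles with one doubled edge. Apply $2|xy|\le x^2+y^2$ to the two single edges of each triangle. By Eq.(15), the total of these terms is at most
$$C\sum_iE\Big\{\sum_{j\ne i}b_{ij}^2h(X_i,X_j)^2\Big\}^2\le C\sum_k\Big(\frac{\tau^3}{n_k}+\frac{\tau^2}{n_k^2}\Big).$$
We have $\sum_k1/n_k=K/m\le K^{3/2}\omega\tau$. By Eq.(2), the classes with $n_k<n/(2K)$ satisfy $\sum1/n_k\le4Kv$. Hence
$$\sum_kn_k^{-2}\le4K^3/n^2+16K^2v^2\le16K^2\omega^2\tau^2 .$$
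Thus $EU^4=O(s^4)$, and $(U+D)^2/s^2$ is uniformly integrable. Now Eq.(21) contradicts Eq.(17). □

***The proof of Theorem 3.*** Since $\eta\to0$, we have $n\tau\to\infty$, and so $\epsilon_n=\sqrt{\tau/n}+1/n=o(\tau)$. We first show that
$$\operatorname{tr}\hat\Gamma^r=\sum_j\lambda_j^r+o_p(\tau^r)\qquad\text{for each integer }r\ge2 .\tag{22}$$

Let $M_{ij}=n^{-1}\sum_lh_{X_l}(X_i,X_j)$. By Lemma 1, $-H\hat AH=HMH$. Theorem 1(4) gives $\|M_{ij}-h(X_i,X_j)\|_2\le C\epsilon_n$ for $i\ne j$. As $h$ is canonical and $M_{ii}$ is bounded, the row means and the grand mean of $M$ also have $L^2$ norm at most $C\epsilon_n$.

Let $\Gamma$ have entries $I(i\ne j)h(X_i,X_j)/n$. The preceding bounds give $\|\hat\Gamma-\Gamma\|_F=o_p(\tau)$. By Eq.(13), $\|\Gamma\|_F^2$ has mean $(1-1/n)\tau^2$ and variance at most $C(\tau^3/n+\tau^2/n^2)=o(\tau^4)$. This proves Eq.(22) for $r=2$.

For $r\ge3$, we truncate the spectrum, as in Koltchinskii and Giné (2000). Choose integers $\ell\to\infty$ with $\ell=o(n\tau)$. Let $\Pi$ project onto the first $\ell$ eigenvectors of $\Sigma$, and let $\Gamma_1=(\langle\Pi\xi_{X_i},\Pi\xi_{X_j}\rangle/n)_{i,j}$. This matrix has the same nonzero eigenvalues as $\Sigma_1=n^{-1}\sum_i\Pi\xi_{X_i}\otimes\Pi\xi_{X_i}$. Both $E\|\Sigma_1-\Pi\Sigma\Pi\|_F^2$ and $E\|\operatorname{diag}\Gamma_1\|_F^2$ are at most
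$$E\|\Pi\xi_X\|^4/n\le2\pi\ell\tau/n=o(\tau^2).$$
Since $\lambda_{\ell+1}\le\tau/\sqrt\ell$, it follows that $\|\Gamma_1\|_F=O_p(\tau)$ and $\operatorname{tr}\Gamma_1^r=\sum_j\lambda_j^r+o_p(\tau^r)$.

Write $\Gamma=\Gamma_1-\operatorname{diag}\Gamma_1+\Gamma_2$, where $\Gamma_2$ is built like $\Gamma$ from $\xi_x-\Pi\xi_x$. The upper bounds in Eq.(13) also hold for these elements. Expanding the trace gives
$$E\operatorname{tr}\Gamma_2^4\le\sum_{j>\ell}\lambda_j^4+C(\tau^3/n+\tau^2/n^2)=o(\tau^4).$$
Thus $\|\hat\Gamma-\Gamma_1\|_{\rm op}=o_p(\tau)$. For $r\ge3$, telescoping gives
$$|\operatorname{tr}\hat\Gamma^r-\operatorname{tr}\Gamma_1^r|\le r\|\hat\Gamma-\Gamma_1\|_{\rm op}\max(\|\hat\Gamma\|_F,\|\Gamma_1\|_F)^{r-1},$$
which completes the proof of Eq.(22).

For $r\ge2$, the $r$th cumulant of $Q$ is $2^{r-1}(r-1)!\,d\sum_j\lambda_j^r/s^r\le2^{r/2}(r-1)!$. Hence every subsequence has a further subsequence along which $Q$ converges, with all its moments, to a law determined by its moments. This law is continuous by Eq.(7).

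By Eq.(22), the conditional cumulants of $s^{-1}\sum_j\hat\lambda_j\{\chi_j^2(d)-d\}$ converge in probability to those of the same law. Its conditional distribution function therefore converges uniformly, in probability, to the limiting one. By Theorem 2(1) and Eq.(9), $\hat\Delta(n\hat\rho-d)/s=(\hat\Delta/\Delta)A$ has the same limit. The probability integral transform completes the proof. □

***The proof of Theorem 4.*** We use the following result.

***Lemma 4*** *(Chen and Shao 2007, Theorem 2.1). Let $Z_1,\dots,Z_n$ be independent, and let $L=\sum_ig_i(Z_i)$ have centered summands and variance one. Let $T$ be a function of the sample. Suppose that $Z_i$ is independent of $(T_i,L-g_i(Z_i))$ for each $i$. Then*
$$\sup_x|\Pr(L+T\le x)-\Phi(x)|\le6.1\sum_iE|g_i(Z_i)|^3+E|LT|+\sum_iE|g_i(Z_i)(T-T_i)| .$$

Let $Z_i=(X_i,Y_i)$. For a symmetric statistic $T$, let $T'$ be its value when $Z_1$ is replaced by an independent copy, and put $\nabla T=T-T'$. Define
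$$\mathcal R=\Delta(\hat\rho-\rho)-\frac1n\sum_i\{\psi(Z_i)-E\psi(Z_i)\}.$$
It is enough to prove
$$|E\mathcal R-\beta_n|\le\frac{C\sqrt\kappa}{n\Delta^2},\qquad\|\nabla\mathcal R\|_2\le\frac{C\sqrt\kappa}{n^{3/2}\Delta^2}.\tag{23}$$
Indeed, apply Lemma 4 with $g_i=(\psi-E\psi)/(\sigma\sqrt n)$ and $T=\sqrt n(\mathcal R-E\mathcal R)/\sigma$, and obtain $T_i$ by resampling $Z_i$. Since $|\psi|\le C$, the first term is at most $C/(\sigma\sqrt n)$. By the Efron-Stein and Cauchy-Schwarz inequalities, each of the other two is at most $\sqrt n\|\nabla T\|_2$. Changing the centering from $E\mathcal R$ to $\beta_n$ costs at most $\sqrt n|E\mathcal R-\beta_n|/\sigma$. As $\kappa\ge1$, Eq.(6) follows.

To prove Eq.(23), put
$$S_k(t)=\sum_{i:Y_i=k}\{I_t(X_i)-F_k(t)\},\qquad\Lambda(t)=\sum_{k:n_k>0}\frac{S_k(t)^2}{n_k}.$$
Expanding the squared class means gives
$$\hat\theta=\frac{2\pi}{n^3}\sum_{i,j,l}\int\big\{2F_{Y_i}I_t(X_i)-F_{Y_i}^2-I_t(X_i)I_t(X_j)\big\}_{t=(\alpha,X_l)}d\nu+\mathcal R_2,\tag{24}$$
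where $\mathcal R_2=2\pi n^{-2}\sum_l\int\Lambda(\alpha,X_l)\,d\nu$. Also,
$$\Delta(\hat\rho-\rho)=\hat\theta-\rho\hat\Delta+\mathcal R_3,\qquad\mathcal R_3=(\Delta-\hat\Delta)(\hat\rho-\rho).$$
By Eqs.(8) and (24), $\hat\theta-\rho\hat\Delta-\mathcal R_2$ is a V-statistic of degree three with a bounded kernel. The kernel has mean $\theta-\rho\Delta=0$, and its three first-order projections sum to $\psi-E\psi$. Hence $\mathcal R=\mathcal R_1+\mathcal R_2+\mathcal R_3$, where $\mathcal R_1$ is a sum of V-statistics of degrees two and three with bounded canonical kernels.

*The term $\mathcal R_1$.* Only terms with repeated indices have nonzero mean, so $|E\mathcal R_1|\le C/n$. Only terms containing the index $1$ contribute to $\nabla\mathcal R_1$. By orthogonality, their sums have $L^2$ norm $O(\sqrt n)$ in degree two and $O(n)$ in degree three. Therefore $\|\nabla\mathcal R_1\|_2\le Cn^{-3/2}$.

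*The term $\mathcal R_2$.* Fix $\alpha$ and $l$, and let $t=(\alpha,X_l)$. Given the labels and $X_l$, the residuals $I_t(X_i)-F_{Y_i}(t)$ with $i\ne l$ are independent and centered. All residuals are bounded by one. So, given the labels, a sum of $a$ residuals has second moment at most $a$. This implies
$$0\le\Lambda(t)\le n,\qquad E\Lambda(t)\le\kappa,\qquad\|\Lambda(t)\|_2\le\sqrt{n\kappa}.\tag{25}$$

Let $\Lambda_-$ be computed without $Z_1$. Let $a=n_{Y_1}-1$, and let $S$ be the sum of the other $a$ residuals in the class of $Z_1$. Since $|S|\le a$, direct subtraction gives
$$|\Lambda-\Lambda_-|\le\frac{3|S|+1}{a+1}\le3 .$$
The sum $\sum_i1/n_{Y_i}$ is the number of observed classes, so $E(1/n_{Y_1})=\kappa/n$. Hence
$$\|(\Lambda-\Lambda_-)(\alpha,X_l)\|_2\le C\sqrt{\kappa/n}.\tag{26}$$
The statistic $2\pi n^{-2}\sum_{l\ge2}\int\Lambda_-(\alpha,X_l)d\nu$ does not involve $Z_1$. Comparing $\mathcal R_2$ with it and using Eqs.(25) and (26), we obtain
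$$\|\nabla\mathcal R_2\|_2\le C\sqrt\kappa\,n^{-3/2},\qquad|\nabla\mathcal R_2|\le C/n .$$

Let $X_0$ be a further independent copy of $X$. Then $E\Lambda_-(\alpha,X_1)=E\Lambda_-(\alpha,X_0)$, so $|E\Lambda(\alpha,X_1)-E\Lambda(\alpha,X_0)|\le6$. Conditioning on the labels gives $2\pi\int E\Lambda(\alpha,X_0)d\nu=n\beta_n$. Thus $|E\mathcal R_2-\beta_n|\le C/n$.

*The term $\mathcal R_3$.* By Eqs.(8) and (24) and the bound on $\nabla\mathcal R_2$, we have $|\nabla\hat\Delta|+|\nabla\hat\theta|\le C/n$. The bounded differences inequality then gives $E(\hat\Delta-\Delta)^6\le C/n^3$. From $\Delta(\hat\rho-\rho)=\hat\theta-\theta+\hat\rho(\Delta-\hat\Delta)$ and Eqs.(24) and (25),
$$\|\hat\rho-\rho\|_2\le\frac C\Delta\sqrt{\frac\kappa n}.$$
Consequently $|E\mathcal R_3|\le C\sqrt\kappa/(n\Delta)$. Next,
$$\nabla\mathcal R_3=(\Delta-\hat\Delta)\nabla\hat\rho-(\hat\rho'-\rho)\nabla\hat\Delta,\qquad\hat\Delta\nabla\hat\rho=\nabla\hat\theta-\hat\rho'\nabla\hat\Delta .$$
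The second term of $\nabla\mathcal R_3$ has $L^2$ norm at most $C\sqrt\kappa\,n^{-3/2}/\Delta$. On $\{\hat\Delta\ge\Delta/2\}$, the first term is at most $C|\Delta-\hat\Delta|/(n\Delta)$ in absolute value. On the complement, which has probability at most $C/(n^3\Delta^6)$, it is at most $\Delta$. Hence $\|\nabla\mathcal R_3\|_2\le C\sqrt\kappa\,n^{-3/2}/\Delta^2$.

Adding the three contributions proves Eq.(23), and therefore Eq.(6). The last assertion of the theorem follows because the two standardized statistics differ by the deterministic quantity $\sqrt n\beta_n/\sigma$. □

# References

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 233-248.

Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli* 13, 581-599.

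Cui, H., Li, R. and Zhong, W. (2015). Model-free feature screening for ultrahigh dimensional discriminant analysis. *J. Amer. Statist. Assoc.* 110, 630-641.

Cui, H. and Zhong, W. (2019). A distribution-free test of independence based on mean variance index. *Comput. Statist. Data Anal.* 139, 117-133. Preprint: arXiv:1801.10559.

Escanciano, J. C. (2006). A consistent diagnostic test for regression models using projections. *Econometric Theory* 22, 1030-1051.

Gretton, A., Fukumizu, K., Harchaoui, Z. and Sriperumbudur, B. K. (2009). A fast, consistent kernel two-sample test. *Advances in Neural Information Processing Systems* 22.

Huang, K. H., Liu, X., Duncan, A. B. and Gandy, A. (2023). A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. *Conference on Learning Theory*.

Kim, I., Balakrishnan, S. and Wasserman, L. (2020). Robust multivariate nonparametric tests via projection averaging. *Ann. Statist.* 48, 3417-3441.

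Koltchinskii, V. and Giné, E. (2000). Random matrix approximation of spectra of integral operators. *Bernoulli* 6, 113-167.

Liu, C., Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026). Berry-Esseen bounds for degenerate U-statistics. arXiv:2612.30656.

Liu, J., Si, Y., Xu, W. and Zhang, R. (2022). A new nonparametric extension of ANOVA via a projection mean variance measure. *Statist. Sinica* 32, 367-390.

Liu, Y. and Shang, P. (2025). Measuring feature-label dependence using projection correlation statistic. arXiv preprint.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171, 295-341.

Möttönen, J. and Oja, H. (1995). Multivariate spatial sign and rank methods. *J. Nonparametr. Stat.* 5, 201-213.

Sang, Y. and Dang, X. (2023). Asymptotic normality of Gini correlation in high dimension with applications to the K-sample problem. *Electron. J. Stat.* 17. Preprint: arXiv:2203.00081.

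Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.* 35, 2769-2794.

Wang, L., Zhou, H., Ma, W. and Yang, Y. (2025). A conditional distribution function-based measure for independence and K-sample tests in multivariate data. *J. Multivariate Anal.* 205.

Zhang, Y., Chen, C. and Zhu, L. (2022). Sliced independence test. *Statist. Sinica* 32, 2477-2496.

Zhu, L., Xu, K., Li, R. and Zhong, W. (2017). Projection correlation between two random vectors. *Biometrika* 104, 829-843.
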